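# Correlated Expected Hypervolume Improvement Is a Short Sum of Hypervolume Improvements

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected hypervolume improvement (EHVI) is a standard acquisition function in multi-objective Bayesian optimization. Deng, Sun, Zhang and Li showed that it equals a single hypervolume improvement when the objectives are independent, and left correlated objectives for future work. This paper removes the independence assumption. Its contributions are: (1) for a Gaussian posterior with $k$ latent factors, EHVI is within $\epsilon$ of a positive sum of $O(\log^k(1/\epsilon))$ hypervolume improvements, simultaneously for all point sets; (2) with $m$ objectives, this number is optimal for generic loadings whenever $k\le m/2$, and a nonsingular posterior has an exact finite formula of this kind only under independence; and (3) for every covariance matrix, singular or not, EHVI and its batch version over $n$ points can be computed in $\tilde O(n^{(3m+2)/8})\,\mathrm{polylog}(1/\epsilon)$ time, whereas box decomposition can need $n^{\lfloor m/2\rfloor}$ integrals. The last result uses a compressed representation of the non-dominated region, for which the constant $3/8$ is optimal.

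## Introduction

Multi-objective Bayesian optimization (MOBO) maximizes $m\ge2$ expensive functions by fitting a Gaussian process and repeatedly optimizing an acquisition function. A common choice is EHVI (Emmerich, Giannakoglou, and Naujoks 2006), the expected volume that a candidate adds to the region dominated by the $n$ points found so far. Its version for batches of $q$ candidates is qEHVI (Daulton, Balandat, and Bakshy 2020).

Deng et al. (2025) proved that a coordinatewise transformation turns EHVI into one deterministic hypervolume improvement (HVI). Every hypervolume algorithm therefore computes EHVI, and the cost drops from $O(n^{\lfloor m/2\rfloor})$ to $\tilde O(n^{m/3})$ for $m\ge4$.

Their theorem requires independent objectives, which excludes general multi-output Gaussian processes. To our knowledge, two methods with guaranteed accuracy are available for such models. Sampling needs a number of HVI evaluations polynomial in $1/\epsilon$. Integration over a box decomposition needs up to $\Theta(n^{\lfloor m/2\rfloor})$ Gaussian integrals.

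We extend the theorem to correlated objectives and improve on both methods. Table 1 summarizes the results.

- Correlated EHVI is a positive sum of polylogarithmically many explicit HVIs, up to a prescribed error (**Theorem 1**). Every hypervolume algorithm thus carries over, also for batches (**Corollaries 1–2**).
- A lower bound holds even for signed weights and arbitrary coordinate maps (**Theorem 2**). It matches Theorem 1 for generic models with at most $m/2$ factors (**Corollary 3**). It also shows that singular posteriors can need polynomially many HVIs.
- A different algorithm handles all covariance matrices, with no dependence on conditioning, in $\tilde O(n^{\gamma_m})\,\mathrm{polylog}(1/\epsilon)$ time (**Theorem 3**), where
$$\gamma_m=\frac{3m+d_m}{8},\qquad d_m=\mathrm{dist}(m,4\mathbb Z)\le2.$$
We have $\gamma_m<\lfloor m/2\rfloor$ for $m=4$ and all $m\ge6$. The underlying representation has optimal size, up to logarithmic factors, when $4$ divides $m$ (**Theorems 4–5**).

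| Posterior | Earlier work | This paper |
|---|---|---|
| Independent objectives | One HVI, exact | The only nonsingular case with an exact HVI formula |
| $k$ latent factors | $O(\epsilon^{-2})$ HVIs by Monte Carlo | $O(\log^k(1/\epsilon))$ HVIs, generically optimal for $k\le m/2$ |
| Any covariance | $O(n^{\lfloor m/2\rfloor})$ Gaussian integrals | $\tilde O(n^{\gamma_m})\,\mathrm{polylog}(1/\epsilon)$ time |

Table 1: Cost of EHVI at accuracy $\epsilon$. In asymptotic bounds, $m$ and $q$ are fixed, and $\tilde O,\tilde\Omega$ hide powers of $\log n$.

## Background

### Bayesian Optimization

We write $\xi_{\mu,\Sigma}$ for the density of $\mathcal N(\mu,\Sigma)$, and $\phi,\Phi$ for the standard normal density and distribution function.

**Definition 1 (EI).** $\mathrm{EI}(t,\mu,\sigma^2)=\mathbb E_{y\sim\mathcal N(\mu,\sigma^2)}[(y-t)_+]$.

Running times count operations on real numbers. Elementary functions, $\Phi$, and factorizations of constant-size matrices have unit cost.

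### Multi-Objective Bayesian Optimization

**Related Works.** Yang et al. (2019) compute EHVI by box decomposition. Emmerich (2026) extends the theorem of Deng et al. to weighted, cone-based and truncated variants that keep a product structure. For correlated objectives, Shah and Ghahramani (2016) give an analytic approximation, Daulton, Balandat, and Bakshy (2020) use sampling, and Rahat et al. (2022) apply Gauss–Hermite quadrature directly to the nonsmooth HVI.

The tools behind Theorem 1 are classical. They are conditioning on latent factors (Dunnett and Sobel 1955) and the trapezoidal rule (Trefethen and Weideman 2014), analyzed as in lattice smoothing (Micciancio and Regev 2007). Related work treats approximation by finite Gaussian mixtures (Ma, Wu, and Yang 2024) and upper bounds on tensor-train ranks of Gaussian densities in terms of off-diagonal blocks (Rohrbach et al. 2020).

The closest predecessor of Theorems 3–4 is Chan (2021, Corollary 4.4). Building on Bringmann (2012), he maximizes $\prod_jw_j$ outside a union of orthants in $\tilde O(n^{m/3+\lfloor m/2\rfloor/6})$ time. We use the same spatial partition, due to Overmars and Yap (1991) and Chan (2013), but stop at a coarser scale. We then apply the meet-in-the-middle idea of Horowitz and Sahni (1974) and orthogonal range searching (Bentley 1980).

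**HV and EHVI.** Let $[m]=\{1,\dots,m\}$. Vector inequalities, strict or weak, hold in every coordinate. The reference point is $0$, and $A\subset(0,\infty)^m$ has $n$ points. Its non-dominated region is
$$\Psi=\{w\ge0:\ \text{no }a\in A\text{ satisfies }w<a\}.$$

**Definition 2 (HVI).** $\mathrm{HVI}(B,A)=\mathrm{vol}\{w\in\Psi: w\le y\text{ for some }y\in B\}$.

**Definition 3 (EHVI and qEHVI).** For $(y^{(1)},\dots,y^{(q)})\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^{qm}$,
$$q\mathrm{EHVI}(A;\mu,\Sigma)=\mathbb E\,\mathrm{HVI}(\{y^{(1)},\dots,y^{(q)}\},A).$$
EHVI is the case $q=1$.

Additive errors are measured against the scale
$$s=\sum_{i=1}^q\prod_{j=1}^m\big(|\mu_j^{(i)}|+\sigma_j^{(i)}\big),$$
where $\sigma_j^{(i)}$ is the standard deviation of $y_j^{(i)}$. This makes the guarantees independent of the units of the objectives.

**Lemma 1 (Deng et al. 2025, Theorem 1).** *Let $D$ be diagonal and positive definite. Put $\tilde r_j=\mathrm{EI}(0,\mu_j,D_{jj})$ and $\tilde a_j=\tilde r_j-\mathrm{EI}(a_j,\mu_j,D_{jj})$ for $a\in A$. Then $\mathrm{EHVI}(A;\mu,D)=\mathrm{HVI}(\{\tilde r\},\{\tilde a:a\in A\})$.*

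## Correlated EHVI As a Sum of Hypervolume Improvements

Write $\Sigma=D+LL^\top$, where $D$ is diagonal and positive definite and $L$ has $k\ge1$ columns. Every positive definite matrix has this form with $k\le m-1$, as shown in Corollary 1. After multiplying $L$ on the right by an orthogonal matrix, we may assume
$$I+L^\top D^{-1}L=\mathrm{diag}(\kappa_1^2,\dots,\kappa_k^2),\qquad\kappa_b\ge1.$$

**Theorem 1.** *Given $\epsilon,\delta\in(0,1)$, set*
$$\ell=\ln\frac{6k}{\epsilon},\qquad T^2=8\ln\frac{4^k(4m)^{m/2}}{\delta},\qquad h_b=\frac{\pi}{\kappa_b}\sqrt{\frac2\ell}.$$
*For $u$ in the lattice $\Lambda=\prod_bh_b\mathbb Z$, put $\omega_u=\prod_bh_b\phi(u_b)$, and define*
$$\tilde r_j(u)=\mathrm{EI}\big(0,(\mu+Lu)_j,D_{jj}\big),\qquad \tilde a_j(u)=\tilde r_j(u)-\mathrm{EI}\big(a_j,(\mu+Lu)_j,D_{jj}\big).$$
*Then for every $A$, with $\tilde A(u)=\{\tilde a(u):a\in A\}$,*
$$\Big|\mathrm{EHVI}(A;\mu,\Sigma)-\sum_{u\in\Lambda,\ \|u\|\le T}\omega_u\,\mathrm{HVI}\big(\{\tilde r(u)\},\tilde A(u)\big)\Big|\le\epsilon\,\mathrm{EHVI}(A;\mu,\Sigma)+\delta s.\tag{1}$$
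*The sum has at most $\sqrt{\det\Sigma/\det D}\,(T^2\ell)^{k/2}$ terms.*

*Proof.* Let $u\sim\mathcal N(0,I_k)$ and $y\mid u\sim\mathcal N(\mu+Lu,D)$, so that $y\sim\mathcal N(\mu,\Sigma)$. Given $y$, the coordinates $u_b$ are independent normals with variances $\kappa_b^{-2}$ and some means $\beta_b(y)$. Bayes' rule gives
$$\sum_{u\in\Lambda}\omega_u\,\xi_{\mu+Lu,D}(y)=\xi_{\mu,\Sigma}(y)\prod_{b=1}^k\Big(h_b\sum_{t\in\mathbb Z}\xi_{\beta_b(y),\kappa_b^{-2}}(h_bt)\Big).$$
By Poisson summation, each factor in parentheses differs from $1$ by at most
$$2\sum_{t\ge1}e^{-2\pi^2t^2/(\kappa_bh_b)^2}=2\sum_{t\ge1}e^{-\ell t^2}\le3e^{-\ell}=\frac{\epsilon}{2k}.$$
Their product therefore lies in $[1-\epsilon,1+\epsilon]$ for every $y$. Multiplying by $\mathrm{HVI}(\{y\},A)\ge0$ and integrating yields
$$\Big|\mathrm{EHVI}(A;\mu,\Sigma)-\sum_{u\in\Lambda}\omega_u\,\mathrm{EHVI}(A;\mu+Lu,D)\Big|\le\epsilon\,\mathrm{EHVI}(A;\mu,\Sigma).\tag{2}$$

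Next we truncate the sum. We have $\mathrm{HVI}(\{y\},A)\le\prod_j(y_j)_+$. Both $\sqrt{D_{jj}}$ and the norm of row $j$ of $L$ are at most $\sigma_j$. Hence
$$\mathrm{EHVI}(A;\mu+Lu,D)\le s(1+\|u\|)^m\le s(4m)^{m/2}e^{\|u\|^2/4},\tag{3}$$
where the second step uses $(1+x)^2\le4m(1+x^2/(2m))$. The terms with $\|u\|>T$ thus contribute at most
$$s(4m)^{m/2}e^{-T^2/8}\prod_b\frac{h_b}{\sqrt{2\pi}}\sum_{t\in\mathbb Z}e^{-h_b^2t^2/8}\le s(4m)^{m/2}e^{-T^2/8}\prod_b\frac{h_b+\sqrt{8\pi}}{\sqrt{2\pi}}.$$
Since $h_b<4$, each last factor is below $4$, and the bound is at most $\delta s$. Applying Lemma 1 to the remaining terms of (2) proves (1).

The number of these terms is at most $\prod_b(1+2T/h_b)\le\prod_b\kappa_bT\sqrt\ell$, because $\kappa_bT\sqrt\ell\ge4$. Finally, $\prod_b\kappa_b^2=\det\Sigma/\det D$. □

**Corollary 1.** *Let $\Sigma$ be positive definite, and let $\lambda$ be the least eigenvalue of its correlation matrix. Then $R=O(\lambda^{-m/2}\log^{m-1}(2/\epsilon))$ HVIs give EHVI within $\epsilon s$. The time is $O(Rn\log n)$ for $m=2,3$ and $\tilde O(Rn^{m/3})$ for $m\ge4$.*

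*Proof.* Take $D=\lambda\,\mathrm{diag}(\Sigma)$. Then $\Sigma-D$ is positive semidefinite and singular, so $k\le m-1$. Hadamard's inequality gives $\det\Sigma/\det D\le\lambda^{-m}$. Hölder's inequality gives $\mathrm{EHVI}\le\mathbb E\prod_j|y_j|=O(s)$. Apply Theorem 1 with both tolerances a small constant multiple of $\epsilon$. Each HVI costs $O(n\log n)$ for $m\le3$ (Beume et al. 2009) and $\tilde O(n^{m/3})$ otherwise (Chan 2013). □

**Corollary 2.** *For a batch with covariance $D+LL^\top$, the error bound (1) holds for qEHVI with a signed sum of at most $2^q-1$ times as many HVIs.*

*Proof.* The derivation of (2) works in $\mathbb R^{qm}$. So does that of (3), since the batch HVI is at most $\sum_i\prod_j(y_j^{(i)})_+$. For independent objectives, qEHVI is a signed sum of $2^q-1$ HVIs (Deng et al. 2025, Theorem 2). □

To state the converse, we allow a much wider class of formulas.

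**Definition 4 (HVI formula).** An *HVI formula of length $R$* is a map
$$A\mapsto\sum_{t=1}^Rc_t\,\mathrm{HVI}(\{r_t\},g_t(A)),\qquad g_t(a)=(g_{t1}(a_1),\dots,g_{tm}(a_m)).$$
Here $c_t\in\mathbb R$, $r_t\ge0$, and the $g_{tj}$ are arbitrary nonnegative functions. They may depend on the posterior and the accuracy, but not on $A$. Let $R(\epsilon)$ be the least length of a formula that is within $\epsilon s$ of EHVI for every $A$.

**Theorem 2.** *As $\epsilon\to0$, the following hold.*

*(a) Fix $\mu$ and a positive definite $\Sigma$. If an off-diagonal block $\Sigma_{S,S^c}$ has rank $\rho\ge1$, then $R(\epsilon)=\Omega(\log^\rho(1/\epsilon))$.*

*(b) For the singular posterior $y_1=y_2\sim\mathcal N(0,1)$, we have $R(\epsilon)=\Omega(\epsilon^{-1/4})$.*

*Proof.* We use only singletons $A=\{a\}$. Up to additive constants, EHVI and the formula are then
$$-\mathbb E\prod_j\min\{(y_j)_+,a_j\}\qquad\text{and}\qquad-\sum_tc_t\prod_j\min\{r_{tj},g_{tj}(a_j)\}.$$
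For $\eta>0$, let $\nabla_jf(a)=2f(a+\eta e_j)-f(a)-f(a+2\eta e_j)$. This operator sends $\min\{(y_j)_+,a_j\}$ to $\theta(y_j-a_j)$, where $\theta(x)=(\eta-|x-\eta|)_+$. Applying $-\nabla_1\cdots\nabla_m$ to both expressions gives
$$\Big|\mathbb E\prod_j\theta(y_j-a_j)-f(a)\Big|\le4^m\epsilon s\qquad(a>0),\tag{4}$$
where $f$ is a sum of $R$ products of univariate functions.

(a) Constants may depend on $\mu$ and $\Sigma$. The function $\theta/\eta^2$ is a probability density on $[0,2\eta]$, and $\xi=\xi_{\mu,\Sigma}$ is Lipschitz. With $\eta=\epsilon^{1/(2m+1)}$, inequality (4) gives
$$|\xi(a)-\eta^{-2m}f(a)|=O(\eta)\quad\text{uniformly for }a>0.\tag{5}$$

Let $Q=\Sigma^{-1}$. The block $Q_{S,S^c}=-\Sigma_{S,S}^{-1}\Sigma_{S,S^c}Q_{S^c,S^c}$ has rank $\rho$. Choose matrices $U,V$ with $-U^\top Q_{S,S^c}V=I_\rho$. For $\mathbf i,\mathbf j\in\{0,\dots,N-1\}^\rho$, put
$$a(\mathbf i,\mathbf j)=C\sqrt N\,\mathbf 1+N^{-1/2}(U\mathbf i,V\mathbf j),$$
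where the two blocks occupy $S$ and $S^c$. A large constant $C$ makes all these points positive, and their norms are $O(\sqrt N)$. Expanding the Gaussian exponent gives
$$\Xi_{\mathbf i\mathbf j}:=\xi(a(\mathbf i,\mathbf j))=\alpha_{\mathbf i}\beta_{\mathbf j}\,e^{\langle\mathbf i,\mathbf j\rangle/N},\qquad\alpha_{\mathbf i},\beta_{\mathbf j}\ge e^{-O(N)}.$$
Thus $\Xi$ is a diagonal rescaling of $W^{\otimes\rho}$, where $W=(e^{ij/N})_{0\le i,j<N}$.

The matrix $W$ is Vandermonde. Its nodes $e^{i/N}$ lie in $[1,e]$, and nodes $i,i'$ differ by at least $|i-i'|/N$. The entries of $W^{-1}$ are coefficients of Lagrange polynomials, so their absolute values are at most
$$\max_i\frac{(1+e)^{N-1}N^{N-1}}{i!\,(N-1-i)!}=e^{O(N)}.$$
Hence the least singular value of $\Xi$ is at least $e^{-O(N)}$.

By (5), a matrix of rank at most $R$ lies within $O(N^\rho\eta)$ of $\Xi$ in operator norm. Take $N=\lfloor c\ln(1/\epsilon)\rfloor$ with a small constant $c>0$. For small $\epsilon$, that matrix must be invertible, so $R\ge N^\rho$.

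(b) Take $\eta=1/N$ and $a=(2i\eta,2j\eta)$ for $i,j\in[N]$. The expectations in (4) form a diagonal matrix with diagonal entries at least $\frac23\phi(4)N^{-3}$. A matrix of rank at most $R$ lies within $16N\epsilon$ of it in operator norm. So $R\ge N$ for $N=\lfloor c\epsilon^{-1/4}\rfloor$ and small $c>0$. □

**Corollary 3.** *Fix $\mu$ and a positive definite $\Sigma$.*

*(a) An exact HVI formula exists if and only if $\Sigma$ is diagonal.*

*(b) If $\Sigma=D+LL^\top$ and $L$ has two disjoint invertible $k\times k$ row blocks, then $R(\epsilon)=\Theta(\log^k(1/\epsilon))$.*

*Proof.* Part (a) follows from Lemma 1 and Theorem 2(a). For (b), let $S$ index one of the blocks. Then $\Sigma_{S,S^c}=L_SL_{S^c}^\top$ has rank $k$, so Theorems 1 and 2 match. □

Three remarks are in order.

- The hypothesis of Corollary 3(b) holds for almost every $L$ when $k\le m/2$. It covers every nonsingular correlated posterior with two objectives.
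- The error in (1) is relative, apart from the term $\delta s$, and $\delta$ enters the length only logarithmically. Very small EHVI values can therefore be resolved.
- By Theorem 2(b), some dependence on conditioning is unavoidable in Corollary 1. The next section avoids it by going beyond HVI formulas.

## qEHVI under Any Covariance As a Sum over Products

**Theorem 3.** *Fix $m$ and $q$. For every $A$, $\mu$ and positive semidefinite $\Sigma$, and every $\epsilon\in(0,1)$, qEHVI can be computed deterministically within $\epsilon s$ in time*
$$\tilde O(n^{\gamma_m})\cdot\log^{O(1)}(2/\epsilon).$$
*The hidden constants depend only on $m$ and $q$.*

The proof rests on a compressed description of $\Psi$, which we construct first.

**Definition 5 (Product expansion).** A *product* is a list $X\times Y$ of points of $\mathbb R^m$, where $X$ and $Y$ are finite lists in $\mathbb R^S$ and $\mathbb R^{S^c}$ for some $S\subseteq[m]$. Its *size* is $|X|+|Y|$. A *product expansion* of $A$ consists of products $Z_t$ contained in $\Psi$ and numbers $c_t$ such that
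$$\mathbf 1_\Psi(w)=\sum_tc_t\sum_{v\in Z_t}\mathbf 1[v\le w]\qquad\text{for all }w.\tag{6}$$
Its size is the sum of the sizes of the $Z_t$. The set $S$ may vary with $t$.

A *comparison* on $X\times Y$ is a predicate $\alpha(x)\ge\beta(y)$ or its negation, where $\alpha,\beta$ take extended real values. The next lemma is a form of multidimensional divide-and-conquer (Bentley 1980).

**Lemma 2.** *Given a product of size $N$ and the values defining $O(1)$ comparisons, one can partition it into products on which all the comparisons are constant. The time and the total size are $N\log^{O(1)}N$.*

*Proof.* For one comparison, sort the elements of $X$ and $Y$ together by value, with those of $Y$ first in ties. Halving the sorted list gives $X_1,Y_1$ and $X_2,Y_2$. The comparison is constant on $X_2\times Y_1$ and on $X_1\times Y_2$. Output these, and recurse on $X_1\times Y_1$ and $X_2\times Y_2$. The size grows by a factor $O(\log N)$. Repeat for each comparison. □

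**Theorem 4.** *Every $A$ has a product expansion of size $\tilde O(n^{\gamma_m})$, computable in $\tilde O(n^{\gamma_m})$ time.*

*Proof.* The idea is to cut space until each point of $A$ constrains at most three coordinates in any cell. A monotone constraint on three coordinates is a single comparison, however the coordinates are split in two.

*Step 1: corners.* Replace the coordinates of the points by their ranks $1,\dots,n$, breaking ties arbitrarily. Let $\mathrm{val}_j(t)$ be the original value of rank $t$ in coordinate $j$, with $\mathrm{val}_j(0)=0$. For $v\in\mathbb Z^m$, let $F(v)=1$ if $v\ge0$ and no ranked point $a$ satisfies $v<a$, and let $F(v)=0$ otherwise. The function $F$ is nondecreasing. With $e_J=\sum_{j\in J}e_j$, put
$$c(v)=\sum_{J\subseteq[m]}(-1)^{|J|}F(v-e_J),\qquad v\in\{0,\dots,n\}^m.$$
Call $v$ a *corner* if $c(v)\ne0$.

For real $w\ge0$, let $u_j=\max\{t:\mathrm{val}_j(t)\le w_j\}$. Telescoping gives
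$$\mathbf 1_\Psi(w)=F(u)=\sum_{0\le v\le u}c(v)=\sum_vc(v)\,\mathbf 1[\mathrm{val}(v)\le w].$$
Both ends vanish if $w\not\ge0$. A corner has $F(v)=1$ by monotonicity, so $\mathrm{val}(v)\in\Psi$. It therefore suffices to partition the corners into products on which $c$ is constant.

Build a range tree on the ranked points in $\tilde O(n)$ time. It counts the points in any box in $\tilde O(1)$ time, and lists them in $\tilde O(1)$ time each.

*Step 2: cells.* Let $r=\lfloor(2^mn)^{1/4}\rfloor+1$. We partition the grid into cells $\Delta=I_1\times\dots\times I_m$. Each $I_j$ is either a *cut*, which is a single value, or a *gap*, which is a maximal interval between cuts. For a point $a$, put
$$H(a)=\{j: I_j\text{ is a gap and }a_j\in I_j\}.$$

Suppose $I_1,\dots,I_{j-1}$ have been chosen. Give $a$ the weight $r^{|H(a)\cap[j-1]|}$, and let $W$ be the total weight. Cut coordinate $j$ at $0$ and, for each $t\in[r]$, at the least value where the cumulative weight reaches $tW/r$. Recurse on each of the at most $2r+1$ cuts and gaps.

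Every gap carries weight at most $W/r$, so choosing $I_j$ at most doubles the total weight. Thus every final cell satisfies
$$\sum_ar^{|H(a)|}\le2^mn<r^4.\tag{7}$$
So no point has $|H(a)|\ge4$, fewer than $r$ points have $|H(a)|=3$, and fewer than $r^2$ have $|H(a)|=2$.

The condition $H(a)=H$ describes a union of $O(1)$ disjoint boxes. Each cut can therefore be found by binary search with range counts, and the $O(r^m)$ cells are built in $\tilde O(r^m)$ time. In each cell, the points with $|H(a)|\ge2$ are listed in $\tilde O(r^2)$ time. Fix a cell $\Delta$ from now on.

*Step 3: tests.* For $J,H\subseteq[m]$ with $|H|\le3$, let $P_{J,H}(v)$ be the statement

> no point $a$ with $H(a)=H$ satisfies $v-e_J<a$.

It can be evaluated in $\tilde O(1)$ time. By (7), for $v\in\Delta$,
$$F(v-e_J)=\mathbf 1[v-e_J\ge0]\prod_{|H|\le3}\mathbf 1[P_{J,H}(v)].$$
The first factor is constant on $\Delta$, because $0$ is a cut. Hence these $O(1)$ tests determine $c(v)$.

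If $j\notin H(a)$, the inequality $(v-e_J)_j<a_j$ has constant truth value on $\Delta$. This is clear for a cut. For a gap $[l,u]$, the left side lies in $[l-1,u]$, while $a_j\le l-1$ or $a_j\ge u+1$. Thus, on $\Delta$, the test $P_{J,H}$ depends only on the coordinates in $H$, and it is nondecreasing in each.

Now consider any product contained in $\Delta$. One of its two sides contains at most one coordinate of $H$. If it contains none, the test depends on one side only and is a comparison. If it contains just $j$, the test says that $v_j$ is at least a threshold, possibly $+\infty$, determined by the other side. Binary search finds the threshold. So every test is a comparison, with values computable in $\tilde O(1)$ time per list element.

*Step 4: covering the corners.* A *type* $\tau$ assigns to each gap coordinate $j$ two sets: a set $J_j\not\ni j$, and a set $H_j\ni j$ of at most three gap coordinates. There are $O(1)$ types. Let $K_\tau$ consist of those $v\in\Delta$ that satisfy, for every gap coordinate $j$:

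1. the unique point $a$ with $a_j=v_j$ has $H(a)=H_j$;
2. if $|H_j|\le2$, then $P_{J_j,H_j}(v)$ holds and $P_{J_j\cup\{j\},H_j}(v)$ fails.

Every corner $v\in\Delta$ lies in some $K_\tau$. To see this, fix a gap coordinate $j$ and pair the terms of $c(v)$ along $j$. Since $c(v)\ne0$, some $J\not\ni j$ has $F(v-e_J)=1$ and $F(v-e_J-e_j)=0$. As $v_j\ge1$, the vector $v-e_J-e_j$ is nonnegative, so it is less than some point $a$. Since $v-e_J<a$ fails, we have $a_j=v_j$. Take $J_j=J$ and $H_j=H(a)$.

*Step 5: each $K_\tau$ is a small product.* Condition 2 makes $v_j$ the least value in $I_j$ at which $P_{J_j,H_j}$ holds, with the other coordinates fixed. If $H_j=\{j\}$, this determines $v_j$. If $H_j=\{j,j'\}$, it determines $v_j$ from $v_{j'}$, and we draw an arc $j\to j'$.

The resulting graph on $[m]$ has out-degree at most one. So each weakly connected component $C$ has a root that all its vertices reach: its sink, or a vertex of its unique cycle. The value at the root determines the values on all of $C$. There are three cases.

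- The root is a cut coordinate or has $|H_j|=1$. It has at most one value.
- The root has $|H_j|=3$. By condition 1 and (7), it has fewer than $r$ values.
- The root lies on a cycle. Then $|C|\ge2$, and the root has fewer than $r^2$ values.

Each defining condition involves one component only. Hence $K_\tau=\prod_CK_C$ with $|K_C|\le r^{\min\{|C|,2\}}$. Each $K_C$ is listed in $\tilde O(r^2)$ time by trying the root values, propagating them, and checking the conditions.

Order the exponents $\min\{|C|,2\}$ with the twos first, and append dummy ones until their sum is $m$. Every even integer in $[0,m]$ is then a prefix sum, and one of these is at distance $d_m/2$ from $m/2$. Splitting the components there gives
$$K_\tau=X\times Y,\qquad|X|,|Y|\le r^{(m+d_m)/2}.$$

*Step 6: refinement.* Apply Lemma 2 to $K_\tau$, using all the tests $P_{J,H}$ and the one-coordinate predicates in condition 1 of all types. On each resulting product, $c$ is constant, and so is membership in every $K_{\tau'}$. Fix an order of the types. Keep a product if $c\ne0$ on it and it lies in no earlier $K_{\tau'}$.

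The products kept partition the corners in $\Delta$. Over all cells and types, their size and the running time are $\tilde O(r^{m+(m+d_m)/2})=\tilde O(n^{\gamma_m})$. □

*Proof of Theorem 3.* Put $d=qm$ and write $y(z)=\mu+Bz$, where $BB^\top=\Sigma$ and $z\sim\mathcal N(0,I_d)$. The row norms of $B$ are the standard deviations, so the HVI of the batch $y(z)$ is at most $s(1+\|z\|)^m$.

Choose $T=O(\sqrt{\log(2/\epsilon)})$ so that the region outside $[-T,T]^d$ contributes at most $\epsilon s/2$. Inside this cube, replace the density of $z$ by
$$p(z)=(2\pi)^{-d/2}\sum_{i<K}\frac{(-\|z\|^2/2)^i}{i!}.$$
For $K\ge edT^2$, Taylor's theorem bounds the pointwise error by $2^{-K}$. The expectation changes by at most $s(2T)^d(1+\sqrt d\,T)^m2^{-K}$. This is at most $\epsilon s/2$ for some $K=O(\log(2/\epsilon))$. Neither $T$ nor $K$ depends on $A$, $\mu$ or $\Sigma$.

We evaluate the resulting integral exactly. By (6) and inclusion–exclusion over the batch, it equals
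$$\sum_{\emptyset\ne I\subseteq[q]}(-1)^{|I|+1}\sum_tc_t\sum_{v\in Z_t}G_I(v),$$
where
$$G_I(v)=\int_{[-T,T]^d}\int_{\mathbb R^m}\mathbf 1\big[v\le w\le y^{(i)}(z)\text{ for all }i\in I\big]\,p(z)\,dw\,dz.$$

The function $G_I$ is piecewise polynomial, as in the theory of box splines (de Boor, Höllig, and Riemenschneider 1993). To compute it, integrate out the $d+m$ variables one at a time. Maintain a sum of $O(1)$ terms, each a polynomial times the indicator of a set. Each set is given by $O(1)$ strict or weak affine inequalities and is bounded for fixed $v$.

In one such term, the inequalities involving the next variable are lower and upper bounds on it. If either kind is missing, boundedness forces the set to be empty. Otherwise, split into cases according to the largest lower bound $l$ and the smallest upper bound $u$, breaking ties by index. Add the inequality $l<u$, and evaluate an antiderivative between $l$ and $u$. The new sets lie in the projection of the old one, so the invariant is preserved. The degree grows by at most one.

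In $K^{O(1)}$ time, this writes $G_I$ as a sum of $O(1)$ terms $f(v)\mathbf 1_\Pi(v)$. Each $f$ has degree $O(K)$, and each $\Pi$ is given by $O(1)$ affine inequalities.

An affine inequality is a comparison on every product. Use Lemma 2 to refine each $Z_t$, and keep the products $X\times Y$ contained in $\Pi$. For each of the $K^{O(1)}$ monomials of $f$,
$$\sum_{(x,x')\in X\times Y}x^\alpha x'^{\beta}=\Big(\sum_{x\in X}x^\alpha\Big)\Big(\sum_{x'\in Y}x'^{\beta}\Big).$$
Summing $f$ over the product thus takes $K^{O(1)}(|X|+|Y|)$ time. Theorem 4 gives the stated total. □

**Corollary 4.** *Suppose the batch is an affine image of a random vector with a polynomial density on a polytope, where the dimension, degree and number of facets are fixed. Then its expected HVI can be computed exactly in $\tilde O(n^{\gamma_m})$ time.*

*Proof.* Use this density and polytope in place of $p$ and the cube. □

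The last theorem shows that no better product expansion can lower the constant $3/8$.

**Theorem 5.** *For fixed $m$ and all large $n$, some set of at most $n$ points has only product expansions of size $\tilde\Omega(n^{3\lfloor m/2\rfloor/4})$.*

*Proof.* Evaluating (6) at a minimal point of $\Psi$ shows that this point belongs to some $Z_t$. We construct many minimal points that no product covers efficiently.

Let $\nu=\lfloor m/2\rfloor$ and $N=2^b$. For $x\in[N]^\nu$, put
$$v(x)=(x_1,N+1-x_1,\dots,x_\nu,N+1-x_\nu),$$
followed by a $0$ if $m$ is odd. Unspecified coordinates of the points of $A$ will equal $N+1$.

For each $i\in[\nu]$ and $0\le t\le N$, add a *staircase point* whose $i$th coordinate pair is $(t+1,N+1-t)$. No $v(x)$ is strictly below a staircase point, but every $w\le v(x)$ with $w\ne v(x)$ is. Hence $v(x)$ is minimal in $\Psi$ whenever it belongs to $\Psi$. In that case we say that $x$ *survives*.

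The $i$th pair of $v(x)$ is strictly below $(u+1,N+2-l)$ exactly when $x_i\in[l,u]$. So one additional point can delete exactly those $x$ with $(x_i,x_{i'})\in I\times I'$, for given intervals $I,I'$.

At *level* $\ell\in\{0,\dots,b\}$, divide $[N]$ into $2^\ell$ equal intervals. Consider every $i<i'$, every $\ell$, and all intervals $I$ of level $\ell$ and $I'$ of level $b-\ell$. Perform each such deletion independently with probability $p=1/(\nu^2(b+1))$. Then $|A|=O(N\log N)$.

Each $x$ is deleted with probability at most $1/2$. By Markov's inequality, at least $N^\nu/4$ tuples survive with probability at least $1/3$. Put $h=\lceil4\ln N/p\rceil=O(\log^2N)$, and consider the following property.

> (∗) For all $i\ne i'$ and all $\ell$, any $h$ intervals of level $\ell$ for $x_i$ and any $h$ intervals of level $b-\ell$ for $x_{i'}$ include a deleted pair.

It fails with probability at most $\nu^2(b+1)N^{2h}e^{-ph^2}=o(1)$. Fix an outcome with at least $N^\nu/4$ survivors in which (∗) holds.

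Let $X\times Y\subseteq\Psi$, and suppose $E=\{x:v(x)\in X\times Y\}$ is nonempty. Call an index $i$ *left*, *right* or *split* according to whether its coordinate pair lies in $S$, lies in $S^c$, or meets both.

For a split index, $x_i$ is constant on $E$. Otherwise the product would contain a point with coordinates at most $N$ and with $i$th pair $(t,N+1-t')$, where $t<t'$. Such a point is strictly below a staircase point.

Omitting the split indices, we therefore have $E=E_1\times E_2$ with $|E_1|\le|X|$ and $|E_2|\le|Y|$. Let $\nu_1,\nu_2$ be the numbers of left and right indices.

Let $\ell$ be the largest level at which the values on $E$ of every left index meet fewer than $h$ intervals. Level $0$ qualifies. Then
$$|E_1|\le(hN/2^\ell)^{\nu_1},\qquad|E_2|\le(2h\,2^\ell)^{\nu_2}.$$
The first bound is immediate, and so is the second if $\ell=b$. If $\ell<b$, some left index meets at least $h$ intervals of level $\ell+1$. By (∗), every right index then meets fewer than $h$ intervals of level $b-\ell-1$. These have length $2^{\ell+1}$, which proves the second bound.

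With $\alpha=\ell/b$, we have
$$\min\{(1-\alpha)\nu_1,\ \alpha\nu_2\}\le\sqrt{\alpha(1-\alpha)\nu_1\nu_2}\le\nu/4.$$
Consequently $|E|\le(2h)^\nu N^{\nu/4}(|X|+|Y|)$. The products must cover all survivors, so their total size is at least $N^{3\nu/4}/(4(2h)^\nu)$. Take $N=\Theta(n/\log n)$. □

Two remarks clarify the scope of these results.

- With $4$, $8$ and $12$ objectives, the exponent of $n$ in Theorem 3 is $1.5$, $3$ and $4.5$, against $2$, $4$ and $6$ for box decomposition. At coarse accuracy, sampling with a fast hypervolume algorithm can still be cheaper.
- Theorem 5 concerns product expansions. It is not a lower bound for all algorithms.

## Conclusion

The identity between EHVI and a hypervolume improvement extends to correlated objectives as a short positive sum. With $k\le m/2$ generic latent factors, $\Theta(\log^k(1/\epsilon))$ terms are necessary and sufficient. Singular posteriors can require long sums, but product expansions evaluate every Gaussian posterior to high precision in $\tilde O(n^{(3m+2)/8})\,\mathrm{polylog}(1/\epsilon)$ time.

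The results are theoretical. We report no experiments, and the hidden factors in Theorem 3 grow quickly with $m$ and $q$. Two questions remain open. For a fully generic covariance, our bounds place the exponent of $\log(1/\epsilon)$ in $R(\epsilon)$ between $\lfloor m/2\rfloor$ and $m-1$. We also do not know whether another method can reach the exponent $m/3$ at high precision for all covariances.
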